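# How Long Must a Task Descriptor Be? An Exact Law for Deep Linear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A task descriptor can help a Transformer learn in-context even when the examples already determine the answer. Huang & Ge (2025) studied this for one linear attention layer and a descriptor giving the input mean, and asked about deeper models and general descriptors. We determine how much the best possible descriptor helps. Consider $d$-dimensional linear regression with $n$ examples and an unknown input covariance, described by any $m$ real numbers. We prove that the optimal worst-case loss of linear Transformers with $L\ge2$ layers, of any width and with any number of heads, is
$$\big(1-2\sqrt m/d\big)_+\ \pm\ O\big(3^L/d+d/n\big).$$
From two layers up to nearly $\log_3 d$ layers, depth therefore cannot replace description. Throughout this range, accurate prediction takes $(1/4+o(1))d^2$ numbers, half as many as the covariance has. The lower bound shows that a short descriptor forces a predictor with many symmetries, and that such a predictor must ignore part of the query. We also prove that at each fixed depth, quadratic length is necessary already for condition numbers independent of $d$.

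## 1 Introduction

A language model can pick up a new task from its prompt, an ability called in-context learning (ICL) (Brown et al., 2020). Much of the theory of ICL follows Garg et al. (2022). The prompt lists pairs $(x_i,w^\top x_i)$ and a query $x_{\rm query}$, and the model should predict $w^\top x_{\rm query}$.

Real prompts also describe the task. Huang & Ge (2025) modeled the description as information about the input distribution. They showed that a one-layer linear Transformer, trained with the input mean as its descriptor, learns to use that mean optimally. Their experiments show a benefit for deeper models too, which shrinks with depth. They left open the cases of multiple layers, prefix descriptors and more general descriptors.

In this model, $n\ge d$ examples determine $w$, so the descriptor adds no information about the answer. It only saves computation, which extra layers could also supply. This paper asks how the two resources trade off: *what is the best loss achievable with $L$ layers and a descriptor of length $m$?*

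### 1.1 Our Results

We let the whole input covariance $\Lambda$ vary between tasks. The descriptor is an arbitrary function $\varphi(\Lambda)\in\mathbb R^m$, with no assumption of continuity or finite precision. The loss is normalized so that predicting zero has loss $1$.

Our main result (Theorem 4.1) is that the optimal worst-case loss is $(1-2\sqrt m/d)_++o(1)$ whenever $L\ge2$ and $3^L\ll d\ll n$. It has three consequences.

- A descriptor of length $o(d^2)$, such as any single vector in $\mathbb R^d$, is asymptotically worthless.
- Listing the covariance is not optimal. Half as many numbers suffice, and no further constant factor can be saved (Theorem 4.2).
- Two layers are as good as $\log_3d-\omega(1)$ layers. This range cannot be extended, since Cramer's rule needs only one number at depth $\log_3d+O(1)$ (Proposition 4.3).

The exact law concerns a guarantee for all covariances, like that of least squares. For eigenvalues in $[1/\kappa,\kappa]$, a different argument shows that accuracy for every $w$ requires depth $\Omega(\log\min\{\kappa,d^2/m\})$ (Theorem 5.1).

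### 1.2 Related Works

**In-context learning for linear regression.** One linear attention layer implements a step of preconditioned gradient descent (Von Oswald et al., 2023; Ahn et al., 2023), which is inaccurate when the covariance varies (Zhang et al., 2024). Deeper models implement second-order methods (Fu et al., 2023; Vladymyrov et al., 2024). The closest lower bound is due to Gatmiry et al. (2024), who show that $\Omega(\log\kappa)$ layers are needed without a descriptor. Like them, we use the fact that the output is a polynomial of degree at most $3^L$. Their hard instances are rescalings of one instance, so a descriptor of length one defeats that argument.

**Task descriptors.** Beyond Huang & Ge (2025), Lin et al. (2025) study prompts that list a hypothesis class. Nguyen et al. (2026) treat a description as a prior on $w$ and measure its statistical value in examples. We measure the computational value of a description of the inputs. We know of no earlier ICL result that finds the optimal loss over all descriptors of a given length.

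**Other related works.** Matrix-vector query bounds for linear systems (Braverman et al., 2020; Dereziński et al., 2026) do not apply here, because one multi-head layer can read the entire sample covariance. Our passage to a symmetric predictor is inspired by the Hunt–Stein theorem (Lehmann & Romano, 2005). Its averaging step is unavailable, since an average of predictors may need a longer descriptor. Our algebraic lemma is in the spirit of the linear syzygy theorem (Green, 1999) and of bounds on the symmetries of tensors (Conner et al., 2019; Holtrup & Zuiddam, 2026). Section 5 combines a chain instance, familiar from first-order lower bounds, with sign-pattern counting (Warren, 1968).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change between lines.

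### 2.1 Covariance-varying Linear Regression

A task consists of a positive definite $\Lambda\in\mathbb R^{d\times d}$ and a vector $w\in\mathbb R^d$. The inputs $x_1,\dots,x_n,x_{\rm query}$ are independent samples from $\mathcal N(0,\Lambda)$, and $y_i=w^\top x_i$. Throughout, $d\le n<\infty$. We write
$$S=\frac1n\sum_i x_ix_i^\top,\qquad u=\frac1n\sum_i x_iy_i=Sw,\qquad \mathcal C_\kappa=\{\Lambda:\kappa^{-1}I\preceq\Lambda\preceq\kappa I\}.$$

**Embedding matrix.** The descriptor $z=\varphi(\Lambda)\in\mathbb R^m$ is a prefix token:
$$E=\begin{pmatrix}1&1&\cdots&1&1\\ z&0&\cdots&0&0\\ 0&x_1&\cdots&x_n&x_{\rm query}\\ 0&y_1&\cdots&y_n&0\\ 0&0&\cdots&0&0\end{pmatrix}.$$
The last block contains any number of scratch rows.

### 2.2 Model and Loss

**Model architecture.** A multi-head linear self-attention layer computes
$$E\mapsto E+\frac1n\sum_hW_h^{PV}EME^\top W_h^{KQ}E,\qquad M=\mathrm{diag}(I_{n+1},0).$$
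The prediction $\hat y$ is the bottom-right entry after $L$ layers. Each layer is cubic, so $\hat y$ is a polynomial of degree at most
$$r:=3^L$$
in the prompt entries. Our lower bounds use only this fact. They therefore also cover causal masks, positional encodings, and descriptors that are duplicated or spread over many tokens.

**Basic heads.** For rows $a,b$ of $E$, let $\langle a,b\rangle=\frac1n aMb^\top$. With rank-one weights, a head can add any fixed multiple of $\langle a,b\rangle\,a'$ to any row, where $a'$ is a third row. Initially, the entries of $S$, $u$ and $z/n$ all have the form $\langle a,b\rangle$.

**Loss.** An *$(L,m)$-learner* is an $L$-layer Transformer together with a map $\varphi$ into $\mathbb R^m$. Its error on a task is $\ell(\Lambda,w)=\mathbb E(\hat y-w^\top x_{\rm query})^2$. As in Ahn et al. (2023), we draw $w$ with covariance proportional to $\Lambda^{-1}$. The optimal loss is
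$$\mathcal L(L,m)=\inf_{(L,m)\text{-learners}}\ \sup_{\Lambda\succ0}\ \mathbb E_{w\sim\mathcal N(0,\Lambda^{-1}/d)}\,\ell(\Lambda,w).$$
We also call a learner *$\varepsilon$-accurate* on a set of covariances if $\ell(\Lambda,w)\le\varepsilon$ for every $\Lambda$ in the set and every $w$ with $w^\top\Lambda w\le1$.

**Whitening.** If $\Lambda=AA^\top$, we can write
$$(x_1,\dots,x_n)=AG,\qquad x_{\rm query}=Ag,\qquad v=A^\top w,$$
with $G$ and $g$ standard Gaussian. The labels are then $G^\top v$ and the target is $v^\top g$. The prior on $w$ becomes $v\sim\mathcal N(0,I/d)$. We put $\hat G=GG^\top/n$.

## 3 Warm Up: Half of the Covariance Suffices

The obvious descriptor is $\Lambda^{-1}$. It has $d(d+1)/2$ entries and allows the preconditioned step $\hat y=x_{\rm query}^\top\Lambda^{-1}u$. A shorter descriptor lets the examples supply part of the preconditioner.

**Theorem 3.1.** *For $1\le k\le d$ there is a $(2,\lfloor(k+1)^2/4\rfloor)$-learner, with $O(d^2)$ rows and heads, whose loss is at most $1-k/d+Cd/n$ for every $\Lambda$. For $k=d$ it is $(Cd/n)$-accurate on all covariances.*

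**An anti-triangular descriptor.** Take $k=d$. Let $\Lambda=AA^\top$ with $A$ lower triangular, and let $J_0$ be the matrix that reverses the order of the coordinates. Define $J=A^{-\top}J_0A^{-1}$. Then
$$J\Lambda J=A^{-\top}J_0^2A^{-1}=\Lambda^{-1}.$$
This has the same form as the usual inversion formula in an indefinite orthogonal group. The matrix $J$ is symmetric and vanishes below its anti-diagonal, so it has only about $d^2/4$ free entries. The Transformer replaces $\Lambda$ by $S$ and predicts
$$\hat y=x_{\rm query}^\top JSJ\,u.$$
For $k<d$ it does the same on the first $k$ coordinates. Section A.1 gives the details.

## 4 Optimal Loss for Deep Transformers

### 4.1 Main results

Neither a better descriptor nor many more layers can improve on this construction.

**Theorem 4.1 (Main theorem).** *For all $n\ge d$, $L\ge2$ and $m\ge0$,*
$$\Big(1-\frac{2\sqrt m}{d}\Big)_+-\frac{3^L+1}{d}\ \le\ \mathcal L(L,m)\ \le\ \Big(1-\frac{2\sqrt m}{d}\Big)_++\frac2d+\frac{Cd}{n}.$$

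The lower bound does not involve $n$, so no finite number of examples makes up for a short descriptor. If accuracy is required for every $w$, then any nontrivial guarantee costs essentially the full length.

**Theorem 4.2 (Optimal length).** *Let $2\le L\le\log_3d$ and $Cd/n\le\varepsilon<1$. The least $m$ for which some $(L,m)$-learner is $\varepsilon$-accurate on all covariances satisfies*
$$\Big\lfloor\frac{(d-3^L)^2}{4}\Big\rfloor\le m\le\Big\lfloor\frac{(d+1)^2}{4}\Big\rfloor .$$

The restriction on depth is necessary, by Cramer's rule and classical parallel algorithms for the determinant.

**Proposition 4.3.** *With the single number $z=1/\det\Lambda$, a Transformer of size $\mathrm{poly}(d)$ and depth $\lceil\log_3d\rceil+2$ is $(2d/n)$-accurate on all covariances.*

### 4.2 Proof sketch for Theorems 4.1 and 4.2

We state three lemmas and derive the theorems from them. The lemmas are proved in Section A.2.

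In whitened variables, the prediction belongs to the finite-dimensional space
$$\mathcal P=\{h(G,v,g)=p(G,G^\top v,g):\ p\text{ is a polynomial of degree at most }r\}.$$
Depending on the theorem, let $\mathcal K\subset\mathcal P$ be the set defined by
$$\mathbb E_{G,v,g}(h-v^\top g)^2\le\varepsilon\qquad\text{or by}\qquad\sup_{\|v\|\le1}\mathbb E_{G,g}(h-v^\top g)^2\le\varepsilon .$$
Both sets are semialgebraic. Both are compact, because each left side is the square of a norm of the polynomial $h-v^\top g$.

An invertible matrix $A$ acts linearly on $\mathcal P$ by
$$(h\circ A)(G,v,g)=h(AG,A^{-\top}v,Ag)=p(AG,G^\top v,Ag),$$
and $(h\circ A)\circ B=h\circ(AB)$. Let $\mathfrak n$ be the space of strictly lower triangular matrices. For $\xi\in\mathfrak n$, put
$$\partial_\xi h=\tfrac{d}{ds}\big|_{s=0}\,h\circ(I+s\xi).$$
We regard $\xi$ as a symmetry of $h$ if $\partial_\xi h=0$.

**Short descriptors force symmetry.** The whitened prediction stays in $\mathcal K$ while $A$ ranges over an unbounded group, so somewhere it changes very slowly. The descriptor can compensate for changes of $A$ in only $m$ directions. The other directions must be approximate symmetries.

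**Lemma 4.4.** *Suppose that for every $\kappa$ there is an $(L,m)$-learner whose whitened prediction lies in $\mathcal K$ whenever $AA^\top\in\mathcal C_\kappa$. Then there are $h\in\mathcal K$ and a subspace $\mathfrak h\subset\mathfrak n$ of codimension at most $m$ such that $\partial_\xi h=0$ for all $\xi\in\mathfrak h$.*

**Symmetry forces the predictor to ignore directions.** Each symmetry is a relation, with linear coefficients, among the partial derivatives of $p$. Independent polynomials satisfy few such relations.

**Lemma 4.5.** *Let $\Theta$ be a set. Let $\gamma_1,\dots,\gamma_s:\mathbb R^{d\times r}\times\Theta\to\mathbb R^r$ be linearly independent functions that are polynomials of bounded degree in their first argument. Then the tuples $(a_1,\dots,a_s)\in(\mathbb R^d)^s$ satisfying*
$$\sum_{t=1}^s a_t^\top X\,\gamma_t(X,\theta)=0\quad\text{for all }X,\theta \tag{1}$$
*form a space of dimension at most $sr+\binom s2$.*

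Many symmetries therefore force the derivatives to be linearly dependent.

**Lemma 4.6.** *Let $r\le d$ and $h\in\mathcal P$. Suppose $\partial_\xi h=0$ on a subspace of $\mathfrak n$ of codimension at most $m$. Then $h$ depends on $g$ only through its projection onto a fixed subspace of some dimension $\rho$, where $\lfloor(\rho-r)_+^2/4\rfloor\le m$.*

*Proof of Theorems 4.1 and 4.2.* The upper bounds follow from Theorem 3.1, with $k=\min\{d,\lfloor2\sqrt m\rfloor-1\}$ and $k=d$ respectively. For $m=0$, predict zero.

For the lower bounds we may assume $r\le d$. Suppose a learner achieves error $\varepsilon$ in the relevant sense. Lemmas 4.4 and 4.6 give an $h\in\mathcal K$ that ignores $Qg$, where $Q$ is an orthogonal projection of rank $d-\rho$. The vector $Qg$ is centered and independent of everything that $h$ uses. Hence
$$\mathbb E_{G,g}(h-v^\top g)^2\ge\|Qv\|^2 .$$
For Theorem 4.1, averaging over $v$ gives $\varepsilon\ge1-\rho/d$, while $\rho\le r+\sqrt{4m+1}\le r+2\sqrt m+1$. For Theorem 4.2, the assumption $\varepsilon<1$ forces $Q=0$, so $\rho=d$. ∎

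Lemma 4.4 allows a different learner for each $\kappa$. Any guarantee excluded by these theorems is therefore already impossible on $\mathcal C_\kappa$ for some finite $\kappa=\kappa(d,n,L,m,\varepsilon)$. The proof gives no explicit bound on this $\kappa$.

## 5 Bounded Condition Number

The need for long descriptors persists at moderate condition numbers.

**Theorem 5.1.** *Let $m\ge1$. If an $(L,m)$-learner is $\frac1{50}$-accurate on $\mathcal C_\kappa$, then*
$$L\ge c\log\min\{\kappa,\ d^2/m\}-C .$$

At any fixed depth, $m=\Omega(d^2)$ is thus necessary for a constant $\kappa$. Moreover, fix $\eta>0$ and let $\kappa\ge d^\eta$, $1\le m\le d^{2-\eta}$ and $n\ge100d$. Together with Proposition 4.3, the theorem shows that the optimal depth is $\Theta(\log d)$.

The proof, in Section A.3, builds tasks whose solution reveals a long product of orthogonal matrices. This product takes more well-separated values than a low-degree polynomial in few variables can take.

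## 6 Conclusions

For linear Transformers with between two and nearly $\log_3d$ layers, the optimal loss is set by the length of the descriptor. The shortest descriptor that allows accurate prediction is half the size of the covariance. The lower bounds hold for all weights, and hence for every training procedure. We have not shown that training finds the optimal construction. It also remains open to treat softmax attention, and to find the smallest condition number at which the exact law takes hold.

## A Omitted Proofs

### A.1 Proofs of Theorem 3.1 and Proposition 4.3

*Proof of Theorem 3.1.* Write $\Lambda=AA^\top$ with $A$ lower triangular. Let $P\in\mathbb R^{k\times d}$ select the first $k$ coordinates, and let $A_k$ be the leading $k\times k$ block of $A$. Then $PA=A_kP$. Set $J=A_k^{-\top}J_0A_k^{-1}$, where $J_0$ is the $k\times k$ reversal matrix.

**Length.** We have $J_{ij}=\sum_l(A_k^{-1})_{li}(A_k^{-1})_{k+1-l,j}$. A term is nonzero only if $l\ge i$ and $k+1-l\ge j$, so $J_{ij}=0$ when $i+j>k+1$. The descriptor lists the entries with $i\le j$ and $i+j\le k+1$. There are $\lfloor(k+1)^2/4\rfloor$ of them.

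**Weights.** Let $x^a$ be the row of $E$ holding the $a$-th input coordinate. All indices below are at most $k$. The first layer uses basic heads to write the rows $\tilde x^a=\sum_bJ_{ab}x^b$ and $p^{ab}=u_bx^a$. The second writes $\sum_{a,b}\langle\tilde x^a,\tilde x^b\rangle p^{ab}$ into the output row. Thus
$$\hat y=(Px_{\rm query})^\top J\,(PSP^\top)\,J\,Pu=(Pg)^\top Tv,\qquad T=J_0P\hat GP^\top J_0P\hat G .$$

**Error.** Put $\Delta=\hat G-I$. Since $J_0^2=I$, we have $\|T-P\|\le2\|\Delta\|+\|\Delta\|^2$. Therefore
$$\ell(\Lambda,w)\le\|(I-P^\top P)v\|^2+\mathbb E\big(2\|\Delta\|+\|\Delta\|^2\big)^2\,\|v\|^2 .$$
For $n\ge d$, the standard covariance tail bound gives $\mathbb E\|\Delta\|^4\le C(d/n)^2$ (Vershynin, 2018, Theorem 4.6.1). So the second term is at most $C\|v\|^2d/n$. The first term has mean $1-k/d$ and vanishes when $k=d$. ∎

*Proof of Proposition 4.3.* The determinant of a $d\times d$ matrix $Y$ is a fixed linear function of a product of $d$ matrices of size $\mathrm{poly}(d)$, each linear in $Y$ (Mahajan & Vinay, 1997). By Cramer's rule, $(\mathrm{adj}(S)u)_a$ is the determinant of $S$ with column $a$ replaced by $u$.

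The first layer writes $z$, and the entries of the factors for all $d$ of these determinants, into constant rows. A basic head multiplies any three constant rows, so $\lceil\log_3d\rceil$ layers compute the products. For a constant $\lambda$, the last layer outputs
$$\hat y=\lambda z\,x_{\rm query}^\top\mathrm{adj}(S)u=\lambda\det(\hat G)\,w^\top x_{\rm query}.$$
The variable $\det\hat G$ is distributed as a product of independent variables $\chi^2_{n-i}/n$ for $0\le i<d$. Taking $\lambda=\mathbb E[\det\hat G]/\mathbb E[(\det\hat G)^2]$ gives
$$\mathbb E(1-\lambda\det\hat G)^2=1-\prod_{i=0}^{d-1}\frac{n-i}{n-i+2}=1-\frac{(n-d+1)(n-d+2)}{(n+1)(n+2)}\le\frac{2d}{n}.\qquad∎$$

### A.2 Proofs of Lemmas 4.4, 4.5 and 4.6

We use three standard facts about semialgebraic sets (van den Dries, 1998, Chapters 3, 6 and 7).

1. A coordinate projection of a semialgebraic set has a semialgebraic section over its image.
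2. A semialgebraic map on an open set is differentiable outside a null set.
3. For a semialgebraic family of functions on $(0,1)$, there is an $N$ such that each member is continuous and monotone between at most $N$ breakpoints.

*Proof of Lemma 4.4.*

**Step 1: Replace the descriptor by a semialgebraic one.** Let $\mathcal F$ be the finite-dimensional space of polynomials $f$ of degree at most $r$ in the inputs, labels, query and descriptor. It contains the prediction of every $(L,m)$-learner. Put $h_{f,z}(G,v,g)=f(G,G^\top v,g;z)$. The whitened prediction at $A$ is $h_{f,z}\circ A$, which is polynomial in $(f,z,A)$.

The set $\{(f,A,z):h_{f,z}\circ A\in\mathcal K\}$ is semialgebraic. By Fact 1 there is a semialgebraic map $\zeta(f,A)$ that selects an admissible $z$ whenever one exists.

**Step 2: Find a point of slow variation.** Let $\mathcal B$ be the open cube of matrices in $I+\mathfrak n$ whose entries below the diagonal lie in $(0,1)$. For $t\ge1$ and $B\in\mathcal B$, set
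$$D_t=\mathrm{diag}(t,t^2,\dots,t^d),\qquad A_t(B)=D_tBD_t^{-1}.$$
For fixed $t$, these matrices and their inverses are bounded, so their covariances lie in one set $\mathcal C_\kappa$. The hypothesis provides $f_t\in\mathcal F$ for which
$$\zeta_t(B)=\zeta(f_t,A_t(B)),\qquad H_t(B)=h_{f_t,\zeta_t(B)}\circ A_t(B)\in\mathcal K$$
are defined on all of $\mathcal B$.

The maps $H_t$ belong to a single semialgebraic family, with parameters $(f,t)$, and take values in the bounded set $\mathcal K$. By Fact 3, their coordinates have uniformly bounded variation on every axis-parallel segment. Fubini's theorem then bounds $\int_{\mathcal B}\|dH_t\|$ independently of $t$. With Fact 2, we obtain a point $B_t$ where both $H_t$ and $\zeta_t$ are differentiable and $\|dH_t(B_t)\|\le R$. Here $R$ does not depend on $t$.

**Step 3: Move without changing the descriptor.** For $\xi\in\mathfrak n$, let $\beta_t(\xi)=B_tD_t^{-1}\xi D_t\in\mathfrak n$. Then
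$$A_t\big(B_t+s\beta_t(\xi)\big)=A_t(B_t)(I+s\xi).$$
The entries of $D_t^{-1}\xi D_t$ are $t^{j-i}\xi_{ij}$ with $j<i$, so $\|\beta_t(\xi)\|_F\le d\|\xi\|_F/t$.

The subspace $\mathfrak h_t=\{\xi:d\zeta_t(B_t)[\beta_t(\xi)]=0\}$ has codimension at most $m$. Put $h_t=H_t(B_t)$. For $\xi\in\mathfrak h_t$, the chain rule gives $dH_t(B_t)[\beta_t(\xi)]=\partial_\xi h_t$. Hence
$$\|\partial_\xi h_t\|\le Rd\,\|\xi\|_F/t\qquad(\xi\in\mathfrak h_t).$$

**Step 4: Take a limit.** Along a sequence $t\to\infty$, the points $h_t$ converge to some $h\in\mathcal K$, and the subspaces $\mathfrak h_t$ converge in a Grassmannian to some $\mathfrak h$. The map $(\xi,h)\mapsto\partial_\xi h$ is bilinear, so $\partial_\xi h=0$ on $\mathfrak h$. ∎

*Proof of Lemma 4.5.* Let $W$ be the span of the $\gamma_t$. The dimension in question is unchanged by a change of basis in $W$ or in $\mathbb R^d$.

**Step 1: Restrict to generic subspaces.** For a tuple $e=(e_1,\dots,e_q)$ of vectors in $\mathbb R^d$, let $W(e)$ consist of those $\gamma\in W$ that vanish whenever all columns of $X$ lie in $\mathrm{span}(e)$. These conditions are linear in $\gamma$, with coefficients polynomial in $e$. So $\dim W(e)$ attains its minimum $\nu(q)$ on a dense open set of tuples, which we call generic. The function $\nu$ is nonincreasing, with $\nu(r)\le s-1$ and $\nu(d)=0$.

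We claim that if $q\ge r$ and $\nu(q+1)=\nu(q)$, then $\nu(q)=0$. Choose $e_1,\dots,e_{2q}$ so that every window of $q$ or $q+1$ consecutive vectors is generic. This is a dense open condition. The space attached to a window of length $q+1$ is contained in the spaces of its two subwindows of length $q$. It has the same dimension, so all three coincide. Sliding the window gives
$$W(e_1,\dots,e_q)=W(e_{q+1},\dots,e_{2q}).$$
Now fix the first $q$ vectors and vary the others in a small open set. Every $\gamma$ in this space vanishes at $X=(e_{q+1},\dots,e_{q+r})$, for all $\theta$. These matrices fill an open set, so $\gamma=0$. This proves the claim.

It follows that $\nu(q_t)\le s-t$, where $q_t=\min\{d,r+t-1\}$ and $1\le t\le s$. Choose a basis of $\mathbb R^d$ whose initial segments are all generic, and make it the standard basis.

**Step 2: Take initial forms.** Let $b\ge2$ be an integer larger than all degrees in $W$. Give each variable in row $j$ of $X$ the weight $b^j$. A monomial of degree less than $b$ involves a row beyond $q$ exactly when its weight is at least $b^{q+1}$.

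For $\gamma\ne0$, let $\bar\gamma$ be its nonzero component of lowest weight, and let $\mathrm{wt}(\gamma)$ be that weight. Choose a basis $\gamma_1,\dots,\gamma_s$ adapted to the filtration by weight and ordered by nondecreasing weight. Then $\bar\gamma_1,\dots,\bar\gamma_s$ are linearly independent.

The form $\bar\gamma_t$ involves only the first $q_t$ rows. Otherwise $\mathrm{wt}(\gamma_t)\ge b^{q_t+1}$, and all of $\gamma_t,\dots,\gamma_s$ lie in $W(e_1,\dots,e_{q_t})$. That would contradict $\nu(q_t)\le s-t$.

**Step 3: Count the relations.** Suppose $(a_t)$ is a nonzero solution of (1) in which the first $q_t$ coordinates of $a_t$ vanish for every $t$. For $a_t\ne0$, let $j_t>q_t$ be the index of its first nonzero coordinate. Let $T$ be the set of such $t$ that minimize $b^{j_t}+\mathrm{wt}(\gamma_t)$. Writing $X_j$ for row $j$, the component of (1) of this minimal weight is
$$\sum_{t\in T}a_{t,j_t}\,X_{j_t}\bar\gamma_t=0 .$$
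Let $j=\max_{t\in T}j_t$. No $\bar\gamma_t$ with $t\in T$ involves row $j$, because $q_t<j_t\le j$. Differentiating in that row gives
$$\sum_{t\in T:\ j_t=j}a_{t,j}\,\bar\gamma_t=0,$$
which contradicts independence. A solution of (1) is therefore determined by $\sum_tq_t\le sr+\binom s2$ of its coordinates. ∎

*Proof of Lemma 4.6.* Write $h=p(G,G^\top v,g)$, and call the given subspace $\mathfrak h$.

**Step 1: Keep only $r-1$ examples.** Let $\theta=(T,y)$, where $T\subset\{1,\dots,n\}$ has size $r-1$ and $y\in\mathbb R^n$ is supported on $T$. Given $X\in\mathbb R^{d\times r}$, place its first $r-1$ columns in the columns $T$ of $G$, and set the other columns of $G$ to zero. Let $g$ be the last column of $X$. Define $p_\theta(X)=p(G,y,g)$, and let $\gamma_i(X,\theta)\in\mathbb R^r$ be the gradient of $p_\theta$ in row $i$ of $X$.

If $X$ has full column rank, some $v$ satisfies $G^\top v=y$. For this $v$ we have $(h\circ A)(G,v,g)=p_\theta(AX)$. Differentiating at $A=I$ gives
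$$\sum_{i=1}^d\xi_i\,X\,\gamma_i(X,\theta)=0\qquad(\xi\in\mathfrak h), \tag{2}$$
where $\xi_i$ is row $i$ of $\xi$. Since $r\le d$, identity (2) extends to all $X$ by continuity.

**Step 2: Dependencies are ignored directions.** Let $\rho$ be the dimension of the span of $\gamma_1,\dots,\gamma_d$. Suppose $\sum_i\alpha_i\gamma_i=0$. The last component of this identity says that $\alpha^\top\nabla_gp(G,y,g)=0$ whenever at most $r-1$ of the examples $(G_i,y_i)$ are nonzero. This polynomial has degree at most $r-1$, so each of its monomials involves at most $r-1$ examples. It therefore vanishes identically. Thus $h$ is constant in $g$ along a fixed subspace of dimension $d-\rho$.

**Step 3: Bound $\rho$.** Assume $\rho\ge r+2$, since otherwise there is nothing to prove. Put $s=\lfloor(\rho-r)/2\rfloor$. Choose $\rho$ indices whose $\gamma_i$ are independent, and let $i_1>\dots>i_s$ be the largest $s$ of them. Then $i_t\ge\rho-t+1$. The matrices in $\mathfrak n$ supported on these rows form a space of dimension
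$$\sum_{t=1}^s(i_t-1)\ge s\rho-\binom{s+1}2 .$$
By (2) and Lemma 4.5, its intersection with $\mathfrak h$ has dimension at most $sr+\binom s2$. Hence
$$m\ge s(\rho-r-s)=\lfloor(\rho-r)^2/4\rfloor.\qquad∎$$

### A.3 Proof of Theorem 5.1

We use two published results.

- **Concentration** (Meckes, 2019, Theorem 5.17). Let $F$ be a smooth function of independent Haar matrices in $SO(k)$, $k\ge3$. If its gradient in the product Frobenius metric has norm at most $\lambda$, then $\Pr(F\ge\mathbb EF+t)\le e^{-ckt^2/\lambda^2}$.
- **Sign patterns** (Warren, 1968). If $T\ge b$, then $T$ polynomials of degree at most $r$ in $b$ real variables realize at most $(4erT/b)^b$ sign vectors in $\{\pm1\}^T$.

Set
$$q=\lceil\sqrt m\,\rceil,\qquad K=\big\lfloor\min\{(\kappa/4)^{1/3},\ (d/(4q))^{1/2}\}\big\rfloor,\qquad k=2Kq .$$
It suffices to prove $L\ge c\log K-C$, so we may assume that $K$ exceeds a large constant. Note that $(K+1)k\le d$.

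Given $O_1,\dots,O_K\in SO(k)$ and $U\in O(2q)$, define
$$V_j(U)=O_j(I_K\otimes U),\qquad \Pi(U)=V_1(U)\cdots V_K(U).$$

**Lemma A.1.** *There are $O_1,\dots,O_K$ and a set $\mathcal U\subset O(2q)$ of size $N=\lceil K^{q^2/4}\rceil$ such that $\mathrm{tr}\big(\Pi(U)\Pi(U')^\top\big)\le0.7k$ for all distinct $U,U'\in\mathcal U$.*

*Proof.* For $B\in\mathbb R^{q\times q}$ with $\|B\|\le1/4$, the matrix
$$U(B)=\begin{pmatrix}\sqrt{I-BB^\top}&B\\-B^\top&\sqrt{I-B^\top B}\end{pmatrix}$$
is orthogonal and satisfies $\|U(B)-I\|\le1/2$. A matrix with independent uniform entries in $[-c/\sqrt q,c/\sqrt q]$ has norm at most $1/4$ with probability at least $1/2$. So the admissible $B$ have volume at least $(c/\sqrt q)^{q^2}$. A Frobenius ball of radius $\sqrt{q/K}$ has volume at most $(C/\sqrt{qK})^{q^2}$. A maximal packing therefore has at least $(c\sqrt K)^{q^2}\ge N$ points. This gives a set $\mathcal U$ in which distinct elements satisfy
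$$K^{-1/2}\le\delta:=\|U-U'\|_F/\sqrt{2q}\le1 .$$

Draw the $O_j$ independently from Haar measure. Fix a pair $U,U'$ and put $\Gamma=I_K\otimes UU'^\top$. Then $\|\Gamma-I\|_F=\delta\sqrt k$ and $\mathrm{tr}\,\Gamma=(1-\delta^2/2)k$. Since $V_j(U)=O_j\Gamma O_j^\top V_j(U')$, induction gives
$$\Pi(U)\Pi(U')^\top=\Gamma_1\cdots\Gamma_K,\qquad\Gamma_j=R_j\Gamma R_j^\top,\quad R_j=V_1(U')\cdots V_{j-1}(U')\,O_j .$$
The $R_j$ are independent Haar matrices, so $\mathbb E\,\Gamma_j=(1-\delta^2/2)I$.

Let $j_0=\lceil\delta^{-2}\rceil\le K$, and condition on the $R_j$ with $j>j_0$. The conditional mean of $F=\mathrm{tr}(\Gamma_1\cdots\Gamma_K)/k$ is at most $(1-\delta^2/2)^{j_0}\le e^{-1/2}<0.61$.

Rotating $R_j$ in a skew-symmetric direction $\Omega$ changes $F$ at rate $\mathrm{tr}\big(\Omega\,[\Gamma_j-I,Y]\big)/k$, for an orthogonal matrix $Y$. This is at most $2\delta\|\Omega\|_F/\sqrt k$. So the squared norm of the gradient in $(R_1,\dots,R_{j_0})$ is at most $4j_0\delta^2/k\le8/k$.

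Concentration gives $\Pr(F>0.7)\le e^{-ck^2}$. Since $k=2Kq$, a union bound over the fewer than $N^2$ pairs succeeds for large $K$. ∎

*Proof of Theorem 5.1.*

**Step 1: The tasks.** Fix $U\in\mathcal U$ and write $V_j=V_j(U)$. Split the first $(K+1)k$ coordinates into blocks $0,\dots,K$ of size $k$. Define $x=Ag$ by
$$x^{(0)}=K^{-1/2}g^{(0)}-V_1g^{(1)},\qquad x^{(j)}=g^{(j)}-V_{j+1}g^{(j+1)}\ \ (0<j<K),\qquad x^{(K)}=g^{(K)},$$
with $A$ acting as the identity on the remaining coordinates. Then $\|A\|\le2$, and back substitution gives $\|A^{-1}\|\le\sqrt K(K+1)$. Hence $\Lambda=AA^\top\in\mathcal C_\kappa$. For each $a\le k$, consider the task whose whitened weight $v$ is the basis vector $e_a$ in block $0$. These $k$ tasks share the descriptor $z_U=\varphi(\Lambda)$.

**Step 2: An accurate learner computes $\Pi(U)$.** Let $f$ be the prediction polynomial. For task $a$, define
$$\hat w=\mathbb E_{G,g}\big[(\nabla_{x_{\rm query}}f)(AG,G^\top v,Ag;z)\big].$$
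The matrix $A$ is affine in $U$, so $\hat w$ is a polynomial of degree at most $r$ in $(U,z)$.

Take $z=z_U$. Gaussian integration by parts gives $\mathbb E[\hat y\,g]=A^\top\hat w$. Bessel's inequality then gives $\|A^\top\hat w-v\|^2\le1/50$. The blocks of $A^\top\hat w-v$ are
$$\eta_0=K^{-1/2}\hat w^{(0)}-e_a,\qquad\eta_j=\hat w^{(j)}-V_j^\top\hat w^{(j-1)}\quad(1\le j\le K).$$
Unrolling this recursion and applying Cauchy–Schwarz,
$$\big\|K^{-1/2}\hat w^{(K)}-\Pi(U)^\top e_a\big\|\le\|\eta_0\|+K^{-1/2}\sum_{j=1}^K\|\eta_j\|\le\sqrt{2/50}=0.2 .$$
Use these $k$ vectors $K^{-1/2}\hat w^{(K)}$ as the rows of a matrix. We obtain a polynomial map $\Psi$ of degree at most $r$ with
$$\|\Psi(U,z_U)-\Pi(U)\|_F\le0.2\sqrt k\qquad(U\in\mathcal U).$$

**Step 3: Count sign patterns.** By Lemma A.1, the $N$ matrices $\Psi(U,z_U)$ have pairwise angles at least $\arccos0.7-2\arcsin0.2>0.39$. A random hyperplane through the origin separates a given pair with probability greater than $0.1$. So some $T=\lceil20\log N\rceil$ hyperplanes separate all pairs and contain none of these matrices.

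Composing their linear forms with $\Psi$ gives $T$ polynomials of degree at most $r$ that realize $N$ sign vectors. They have $4q^2+m\le5q^2$ variables, and $5q^2\le T\le Cq^2\log K$. Warren's bound yields
$$K^{q^2/4}\le(Cr\log K)^{5q^2}.$$
Thus $3^L\ge cK^{1/20}/\log K$, which proves the theorem. ∎
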